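# PROXIMAL POINT ALGORITHM ON RIEMANNIAN MANIFOLDS WITH A ONE-SIDED CURVATURE BOUND DECAYING AT INFINITY

Claude

*Autonomous unpublished manuscript*

Ferreira and Oliveira proved that the proximal point algorithm on a Hadamard manifold converges for every convex function having a minimizer, provided that its parameters satisfy $\sum 1/\lambda_k=\infty$. Under the same assumptions on the function and the parameters, we prove convergence with finite length on two classes of complete $n$-dimensional manifolds. Let $K$ be the sectional curvature and $r$ the distance from a point. In the first class $K\le\kappa(r)$, with $\kappa\ge0$ nonincreasing and $\int_0^\infty t\kappa(t)\,dt<\infty$. In the second, $K\ge-1/((n-1)r^2\log r)$ outside a compact set. If $K\ge0$, the length of the sequence is at most a dimensional constant times the initial distance to the minimizers. An example shows that the order $1/(r^2\log r)$ is optimal in every dimension $n\ge2$, and that the constant is optimal for surfaces.

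*Keywords:* Proximal point; Riemannian manifold; Nonnegative curvature; Finite length

*Mathematics Subject Classifications 2020:* 90C25, 53C20, 65K10

## 1. INTRODUCTION

The proximal point algorithm was carried from Euclidean space to Hadamard manifolds by Ferreira and Oliveira [6], who ended their paper by asking on which other manifolds the method can be used. Here we give curvature conditions under which their convergence theorem holds with no additional assumption on the function, the parameters or the starting point.

Let $M$ be a complete Riemannian manifold of dimension $n\ge2$, and let $f:M\to\mathbb R$ be convex, that is, convex along every geodesic. We study the problem
$$\min_{x\in M}f(x),\tag{1}$$
with infimum $f^*$ and solution set $U^*$. Given $x_0\in M$ and numbers $\lambda_k>0$, the algorithm chooses
$$x_{k+1}\in\operatorname*{argmin}_{y\in M}\{f(y)+\lambda_k\rho_{x_k}(y)\},\qquad\rho_x(y)=\tfrac12d^2(x,y).\tag{2}$$
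Theorem 6.1 of [6] says that, if $M$ is a Hadamard manifold and $\sum1/\lambda_k=\infty$, then $f(x_k)\to f^*$, and $\{x_k\}$ converges to a point of $U^*$ when this set is nonempty.

That theorem has been extended to monotone vector fields [10] and to CAT(0) spaces [1]. Positive curvature is allowed in [11] and [15], in regions where geodesics are unique and whose size is limited by the upper curvature bound. Under a lower curvature bound, [15] replaces (2) by an explicit gradient step. In [2] the sign of the curvature is free, but the sequence is assumed bounded and $f$ must satisfy the Kurdyka–Łojasiewicz inequality. Curvature-free estimates of the distance between (2), with constant parameter, and the gradient flow are in [13].

Fix $o\in M$ and write $r=d(o,\cdot)$. We consider two conditions on the sectional curvature:

**(A)** $K\le\kappa(r)$, where $\kappa\ge0$ is nonincreasing and $\int_0^\infty t\kappa(t)\,dt<\infty$.

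**(B)** $K\ge-\dfrac1{(n-1)\,r^2\log r}$ outside a compact set.

Our main result, Theorem 5.1, is that the conclusions of [6] hold under either condition, and that $\sum d(x_k,x_{k+1})<\infty$ when $U^*\ne\emptyset$. Condition (A) includes all Hadamard manifolds, and (B) includes all complete manifolds with $K\ge0$. In the latter case the sum is at most $A_n\,d(x_0,U^*)$, with $A_n$ depending only on $n$. In Theorem 6.1 we show that, for every $\alpha>1$, convergence can fail on a manifold with $-\alpha/(r^2\log r)\le K\le C/r^2$ at infinity. Thus, for surfaces, the threshold in (B) is exact. It coincides with Milnor's threshold for parabolicity [12].

Finite length was proved in $\mathbb R^n$ in [3], by observing that each step projects onto a sublevel set, so that the sequence is self-contracted. On Hadamard manifolds it follows from [4] and [14]. The comparison inequality that gives self-contractedness is not available under (B). Our main tool, Theorem 3.1, is therefore a length estimate for projections onto nested convex sets that assumes neither monotonicity of distances nor a bound on the diameter. The strategy of extracting many separated directions from a long curve is due to Zolotov [18] and to Lebedeva, Ohta and Zolotov [9], for self-contracted curves; see [5] for roughly self-contracting ones. We also use the pigeonhole argument of Gromov's critical point lemma [8].

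## 2. BASIC CONCEPTS

This section fixes the notation and collects the comparison estimates. A general reference is [16].

Manifolds are connected and complete, and balls $B(x,R)$ are closed. A *segment* is a minimizing geodesic. For $p\ne x$, we write $u_x(p)$ for the unit initial vector of a segment from $x$ to $p$; any choice is allowed. The first variation formula gives, for a smooth curve $\gamma$ with $\gamma(0)=x$,
$$d(p,\gamma(t))\le d(p,x)-t\langle u_x(p),\gamma'(0)\rangle+o(t),\qquad t\downarrow0.\tag{3}$$
We call $B(x,R)$ *admissible* if $K\ge-(8R)^{-2}$ on $B(x,6R)$.

**Theorem 2.1** Let $B(\bar x,R)$ be admissible and $x,p,q\in B(\bar x,2R)$. Let $v,w\in T_xM$ be the initial velocities of segments, parametrized on $[0,1]$, from $x$ to $p$ and to $q$. Then
$$d(p,q)\le2\|v-w\|,\tag{4}$$
and, if $p,q\ne x$,
$$d(q,p)\le d(x,p)-d(x,q)\langle u_x(p),u_x(q)\rangle+\frac{d^2(x,q)}{d(x,p)}.\tag{5}$$

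*Proof* Toponogov's theorem [16, Chapter 12] bounds $d(p,q)$ by the third side of the hinge with the same sides and angle in the plane of curvature $-(8R)^{-2}$. Its proof by Hessian comparison uses the curvature only on segments from $p$ to the side $xq$, and these lie in $B(\bar x,6R)$.

In the model plane the exponential map is 2-Lipschitz on the ball of radius $4R$, which gives (4). Also, the Hessian of half the squared distance is at most $\coth1<2$ up to distance $8R$. Hence $d^2(p,q)\le\|v\|^2-2\langle v,w\rangle+2\|w\|^2$, and (5) follows from $\sqrt{a^2+b}\le a+b/(2a)$. ∎

By (4), if $z$ lies in an admissible ball $\Omega$, the size of an $\eta s$-separated subset of $\Omega\cap B(z,s)$ is bounded in terms of $\eta$ and $n$ only.

**Lemma 2.1** Suppose that $K\ge-\alpha/(r^2\log r)$ outside a compact set, with $0<\alpha\le1$, and let $z\in M$. There are $C$ and $s_1$ such that any unit speed segments $\gamma_1,\gamma_2:[0,s]\to M$ from $z$, with $s\ge s_1$, satisfy
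$$\min\{1,\,d(\gamma_1(s),\gamma_2(s))/s\}\le C(\log s)^\alpha\,\|\gamma_1'(0)-\gamma_2'(0)\|.$$

*Proof* Put $h=d(z,\cdot)$. Since $h-r$ is bounded, there is a continuous $\omega\ge0$ with $K\ge-\omega(h)$ and $t^2\omega(t)=\alpha/\log t+1/\log^2t$ for large $t$. Let $G''=\omega G$, $G(0)=0$, $G'(0)=1$, and let $\zeta(t)=tG'(t)/G(t)\ge1$. The Hessian comparison theorem [7, 16] gives $\operatorname{Hess}(h^2/2)\le\zeta(h)$ in the sense of upper barriers.

We have $t\zeta'+\zeta^2-\zeta=t^2\omega$. For $b\ge4$ and $\log t\ge4$, the decreasing function $\bar\zeta(t)=1+\alpha/\log t+b/\log^2t$ satisfies
$$t\bar\zeta'+\bar\zeta^2-\bar\zeta\ge\frac\alpha{\log t}+\frac{b/2-1}{\log^2t}.$$
Fixing first $t_0$ and then $b$ large, we obtain $\zeta\le\bar\zeta$ on $[t_0,\infty)$.

Put $s_1=2t_0$ and $\varphi(t)=d(\gamma_1(t),\gamma_2(t))$. Let $t\in(s_1,s)$ be a point of differentiability of this Lipschitz function with $0<\varphi(t)\le t$. Let $\sigma:[0,\varphi]\to M$ be a unit speed segment from $\gamma_1(t)$ to $\gamma_2(t)$. On $\sigma$ we have $h\ge t/2$, so $e=(h\circ\sigma)^2/2$ satisfies $e''\le\bar\zeta(t/2)$. The first variation formula and (3) give
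$$t\varphi'(t)\le t\langle\gamma_2'(t),\sigma'(\varphi)\rangle-t\langle\gamma_1'(t),\sigma'(0)\rangle\le e'(\varphi-)-e'(0+)\le\bar\zeta(t/2)\varphi(t).$$
Now $\int_{s_1}^t(\bar\zeta(\tau/2)-1)\,d\tau/\tau\le\alpha\log\log t+O(1)$, and $\exp_z$ is Lipschitz on the ball of radius $s_1$. Hence
$$\varphi(t)/t\le C(\log t)^\alpha\|\gamma_1'(0)-\gamma_2'(0)\|$$
up to and including the first $t\ge s_1$ at which $\varphi(t)\ge t$. If such a $t$ exists, the right side is at least 1 from then on. ∎

## 3. CONVEX ANALYSIS

This section concerns projections onto nested convex sets. A set is *convex* if it contains every segment between two of its points.

### 3.1. Chains of Projections

**Definition 3.1** A *chain* consists of closed convex sets $C_0\supset\dots\supset C_N$ and points $x_k\in C_k$ such that
$$0<\ell_k:=d(x_k,x_{k+1})=d(x_k,C_{k+1}),\qquad0\le k<N.$$

For $z\in C_{k+1}$, the definition and (3) give
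$$\ell_k\le d(x_k,z),\qquad d(x_{k+1},z)\le2d(x_k,z),\tag{6}$$
$$\langle u_{x_{k+1}}(z),u_{x_{k+1}}(x_k)\rangle\le0\quad\text{if }z\ne x_{k+1}.\tag{7}$$

A *subchain* $J=[i,j]$ is formed by the consecutive indices $i,\dots,j$. Its length is $L(J)=\sum_{i\le k<j}\ell_k$, and $D(J)$ is the diameter of $\{x_i,\dots,x_j\}$. A *weight* $V$ assigns a nonnegative number to each step, and $V(J)$ is the sum over the steps of $J$. For $B\ge1$, we say that $J$ is *$(B,V)$-long* if
$$L(J)>B\,(D(J)+V(J)).$$

In Lemmas 3.1–3.4, the points of the chain $I=[0,N]$ and the point $z$ lie in one admissible ball, and $V$ is an arbitrary weight. The constants depend only on $n$ and on the arguments displayed.

**Lemma 3.1** There is $A=A(B)\ge1$ such that, if $z\in C_N$ and no subchain of $I$ is $(B,V)$-long, then $L(I)\le A\,(d(x_0,z)+V(I))$.

*Proof* Assume $N\ge1$. Put $h=d(z,\cdot)$, $\delta=h(x_0)+V(I)$, $\eta=(200B)^{-2}$ and $R_m=\delta(4/\eta)^m$. Choose $P$ so that any $P+1$ unit vectors of $\mathbb R^n$ include two at distance at most $\eta$. It suffices to prove that $h\le4R_P$ on $I$, since then $L(I)\le B(8R_P+\delta)$. Suppose the contrary.

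Fix $0\le m\le P$. Let $j$ be the first index with $h(x_j)>4R_m$, and let $i<j$ be the last earlier index with $h(x_i)\le2R_m$. By (6), $h(x_j)\le8R_m$ and $h(x_i)>R_m$. Thus $L([i,j])\le17BR_m$, while $h(x_j)-h(x_i)>2R_m$. So some $k=k_m$ with $i\le k<j$ satisfies
$$R_m<h(x_k)\le4R_m,\qquad h(x_{k+1})-h(x_k)>\ell_k/(9B).\tag{8}$$
The choice of $j$ shows that $k_0<\dots<k_P$.

Take $m<m'$ such that the directions at $z$ to $x=x_{k_m}$ and $w=x_{k_{m'}}$ differ by at most $\eta$. Write $k=k_m$, $y=x_{k+1}$, $\ell=\ell_k$ and $a=h(x)\le\eta h(w)$. Let $p$ be the point at distance $a$ from $z$ on the chosen segment to $w$. Then $p\in C_{k+1}$, and (4) gives $\ell\le d(x,p)\le2\eta a$.

For $q\in\{x,y\}$ we therefore have $d(q,p)\le4\eta a$ and $d(q,w)\ge a/(2\eta)$. By (5),
$$\langle u_q(w),u_q(z)\rangle\le\frac{d(q,w)-d(z,w)}{d(q,z)}+\frac{d(q,z)}{d(q,w)}\le-\frac{1-4\eta}{1+4\eta}+4\eta\le-1+12\eta.$$
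Hence $\|u_q(w)+u_q(z)\|\le5\sqrt\eta$ at both points.

At $y$, this and (7) give $\langle u_y(w),u_y(x)\rangle\ge-5\sqrt\eta$. So (5) at $y$ gives $d(x,w)\le d(y,w)+(5\sqrt\eta+\eta)\ell$. Then (5) at $x$ gives $\langle u_x(w),u_x(y)\rangle\le5\sqrt\eta+2\eta$, whence $\langle u_x(z),u_x(y)\rangle\ge-10\sqrt\eta-2\eta$. A last use of (5) yields
$$h(y)-h(x)\le(10\sqrt\eta+4\eta)\ell<\ell/(9B),$$
contradicting (8). ∎

**Lemma 3.2** There is $B_1=B_1(B)$ such that, if $I$ is $(B_1,V)$-long and $z\in C_N$, then $I$ has a $(B,V)$-long subchain $J$ with
$$4D(J)\le d(x_k,z)\quad\text{for all }k\in J.\tag{9}$$

*Proof* Put $h=d(z,\cdot)$ and $A=A(B)$. Assume that $I$ is $(B,V)$-long but no subchain satisfying (9) is. We bound $L(I)$. Since $I$ itself violates (9), we have $h\le5D(I)$ on $I$.

Cut $I$ into consecutive pieces $[i,j]$, where $j$ is the first index with $L([i,j])>h(x_i)/5$, or $j=N$ if there is none. By (6), $L([i,j])\le2h(x_i)$.

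The chain $[i,j-1]$ and all its subchains satisfy (9). For any $l\ge j$, we can therefore apply Lemma 3.1 to it with the point $x_l$. As $\ell_{j-1}\le d(x_{j-1},x_l)\le L([i,j-1])+d(x_i,x_l)$, we get
$$L([i,j])\le3A\,(d(x_i,x_l)+V([i,j])),\qquad l\ge j.$$

The pieces with $L\le6AV$ have total length at most $6AV(I)$. The last piece has length at most $10D(I)$. Every other piece satisfies $d(x_i,x_l)\ge h(x_i)/(30A)$ for all $l\ge j$.

Among these other pieces, those with $s/2<h(x_i)\le s$ have $s/(60A)$-separated initial points in $B(z,s)$. Their number is thus at most some $P=P(A,n)$, and their total length is at most $2Ps$. Summing over $s=5D(I)2^{-m}$, $m\ge0$, gives
$$L(I)\le(20P+10)D(I)+6AV(I).$$
Take $B_1=\max\{B,20P+10,6A\}$. ∎

### 3.2. Length of a Chain

We call a point $z=x_l$ of $I$ a *$V$-target* of the subchain $J=[i,j]$ if $l\ge j$ and
$$4\max\{D(J),V([k,l])\}\le d(x_k,z)\quad\text{for all }k\in J.$$

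**Lemma 3.3** There is $B_2=B_2(B,m)$ with the following property. If $I$ is $(B_2,V)$-long and $H:M\to\mathbb R$ is $m$-Lipschitz, then $I$ has a $(B,V)$-long subchain $J$ with a $V$-target $z$ such that $H(x_k)-H(z)\le d(x_k,z)$ for all $k\in J$.

*Proof* Cut $I$ into pieces $[k,l]$, going backwards from $l=N$. Given $l>0$, let $k<l$ be the largest index at which one of the inequalities
$$4V([k,l])\le d(x_k,x_l),\qquad H(x_k)-H(x_l)\le d(x_k,x_l)\tag{10}$$
fails, or $k=0$ if there is none. Whichever inequality fails, we have
$$d(x_k,x_l)\le H(x_k)-H(x_l)+4(m+1)V([k,l]).$$
For the piece starting at $0$ we use $d(x_0,x_l)\le D(I)$ instead. The differences of $H$ telescope, so
$$\sum_{\text{pieces}}\big(d(x_k,x_l)+V([k,l])\big)\le5(m+1)(D(I)+V(I)).$$

Put $A=A(B_1(B))$ and $B_2=5(m+1)(2A+1)$. Then some piece satisfies $L([k,l])>(2A+1)(d(x_k,x_l)+V([k,l]))$. With $z=x_l$, (6) gives
$$L([k+1,l])>A\,\big(d(x_{k+1},z)+V([k+1,l])\big).$$
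By Lemma 3.1, $[k+1,l]$ contains a $(B_1,V)$-long subchain. By Lemma 3.2, this contains a $(B,V)$-long subchain $J$ satisfying (9). Both inequalities (10) hold at every index of $J$, by the maximality of $k$. ∎

For $z\in M$, let $\Delta_z$ be the weight whose value on the step from $x_k$ to $x_{k+1}$ is $(d(x_k,z)-d(x_{k+1},z))_+$.

**Lemma 3.4** There is $B_3=B_3(B)$ such that every $(B_3,V)$-long chain has a subchain $J$ with a $V$-target $z$ for which $J$ is $(B,V+\Delta_z)$-long.

*Proof* Fix an integer $m\ge36B^2$. We apply Lemma 3.3 $m$ times, choosing the constants backwards so that the last subchain is $(2B,V)$-long. This gives $I=J_0\supset J_1\supset\dots\supset J_m=J$ and points $z_b$ of $J_{b-1}$, each a $V$-target of $J_b$. At stage $b$ we use $H=\sum_{a<b}d(\cdot,z_a)$.

Let $y$ be a point of $J$. Since $d(y,z_{a+1})\le D(J_a)\le d(y,z_a)/4$, inequality (5) and the choice of $H$ give
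$$\sum_{a<b}\langle u_y(z_a),u_y(z_b)\rangle\le\sum_{a<b}\left(\frac{d(y,z_a)-d(z_b,z_a)}{d(y,z_b)}+4^{a-b}\right)\le\frac43.$$
Consequently $\|\sum_au_y(z_a)\|^2\le4m$.

Now consider a step of $J$ from $x$ to $y$, of length $\ell$. By (5),
$$d(x,z_a)-d(y,z_a)\le\ell\,\big(-\langle u_y(z_a),u_y(x)\rangle+4^{a-m-1}\big).$$
By (7) the right side is nonnegative, so it also bounds the positive part of the left side. Summing over $a$ and over the steps, we obtain $\sum_a\Delta_{z_a}(J)\le3\sqrt m\,L(J)$.

Hence $L(J)\ge2B\Delta_{z_a}(J)$ for some $a$. Together with $L(J)>2B(D(J)+V(J))$, this proves the lemma with $z=z_a$. ∎

We can now prove the length estimate.

**Theorem 3.1** There is $A_n\ge1$, depending only on $n$, with the following property. Let $x_0,\dots,x_N$ be a chain in $M$ and let $z\in C_N$. If $B(x_0,R)$ is admissible for some $R\ge A_nd(x_0,z)$, then
$$\sum_{k<N}d(x_k,x_{k+1})\le A_n\,d(x_0,z).$$

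*Proof* We first show that, for some $B=B(n)$, no chain in an admissible ball is $(B,0)$-long. Otherwise, we could apply Lemma 3.4 $m=3^n+1$ times, with the weights $V_0=0$ and $V_b=V_{b-1}+\Delta_{z_b}$. We would obtain chains $J_0\supset\dots\supset J_m$ of positive length and points $z_b=x_{l_b}$ of $J_{b-1}$, each a $V_{b-1}$-target of $J_b$.

Let $x=x_k$ be a point of $J_m$ and let $a<b$. Then
$$d(x,z_a)-d(z_b,z_a)\le V_{b-1}([k,l_b])\le\tfrac14d(x,z_b),\qquad d(x,z_b)\le D(J_a)\le\tfrac14d(x,z_a).$$
By (5), $\langle u_x(z_a),u_x(z_b)\rangle\le1/2$. So $T_xM$ would contain $3^n+1$ unit vectors at mutual distance at least 1. This is impossible, by comparing volumes of balls.

Put $A=A(B)$, $A_n=2A+1$ and $\delta=d(x_0,z)$. If $x_0,\dots,x_j\in B(x_0,R)$, Lemma 3.1 gives $L([0,j])\le A\delta$. If also $j<N$, then $\ell_j\le d(x_j,z)\le(A+1)\delta$, so $x_{j+1}\in B(x_0,R)$. The theorem follows by induction. ∎

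## 4. PROXIMAL POINT ALGORITHM

Here $M$ is any complete manifold and $f:M\to\mathbb R$ is convex, hence continuous [17]. The solution of (2) need not be unique, and everything below holds for every choice. We write $\ell_k=d(x_k,x_{k+1})$ and $C_k=\{f\le f(x_k)\}$. The set $C_k$ contains every geodesic, minimizing or not, whose endpoints lie in it.

**Theorem 4.1** Problem (2) always has a solution. For all $k$ and all $z\in M$,
$$\tfrac12\lambda_k\ell_k^2\le f(x_k)-f(x_{k+1}),\qquad f(x_{k+1})-f(z)\le\lambda_k\ell_k\,d(x_{k+1},z).\tag{11}$$
If $\ell_k=0$, then $x_k\in U^*$ and the sequence is constant from $x_k$ on. As long as the steps are nonzero, the points $x_k$ and the sets $C_k$ form a chain.

*Proof* Convexity along segments and boundedness on $B(x_k,1)$ give $f\ge-C(1+d(x_k,\cdot))$. So the objective in (2) is coercive and attains its minimum.

Comparing $x_{k+1}$ with $x_k$ gives the first inequality. Comparing it with the point at fraction $t$ of a segment from $x_{k+1}$ to $z$ gives
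$$t\,(f(x_{k+1})-f(z))\le\tfrac12\lambda_k\big[(\ell_k+t\,d(x_{k+1},z))^2-\ell_k^2\big].$$
Dividing by $t$ and letting $t\downarrow0$ gives the second inequality. The assertion on $\ell_k=0$ follows from (11). Finally, comparing $x_{k+1}$ with any $y\in C_{k+1}$ gives $\ell_k\le d(x_k,y)$. ∎

## 5. CONVERGENCE OF THE PROXIMAL POINT ALGORITHM

Throughout this section $\{x_k\}$ satisfies (2) and $\sum1/\lambda_k=\infty$. In proving the lemmas we may assume that all $\ell_k>0$. The first two require no curvature condition.

**Lemma 5.1** We have $f(x_k)\to f^*$.

*Proof* Otherwise there are $z$ and $\delta>0$ with $f(x_k)\ge f(z)+\delta$ for all $k$. Put $d_k=d(x_k,z)>0$. By (11), $\sum\lambda_k\ell_k^2<\infty$ and $\delta\le\lambda_k\ell_kd_{k+1}$. Hence $\sum\ell_k/d_{k+1}<\infty$.

Since $d_{k+1}(1-\ell_k/d_{k+1})\le d_k$, the sequence $\{d_k\}$ is bounded. Then $\sum1/\lambda_k\le\delta^{-1}\sum\ell_kd_{k+1}<\infty$, a contradiction. ∎

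**Lemma 5.2** If $\{x_k\}$ has a cluster point $\bar x$, then $\sum\ell_k<\infty$ and $x_k\to\bar x\in U^*$.

*Proof* By Lemma 5.1, $\bar x\in U^*$, so $\bar x$ belongs to every $C_N$. The curvature is bounded near $\bar x$. Hence there is $R>0$ such that $B(x,R)$ is admissible whenever $d(x,\bar x)\le R$. Choose $k$ with $A_nd(x_k,\bar x)\le R$. Theorem 3.1 gives $\sum_{j\ge k}\ell_j\le R$. ∎

It remains to prove boundedness. Under (A) we adapt the lifting argument of the Cartan–Hadamard theorem.

**Lemma 5.3** If (A) holds and $U^*\ne\emptyset$, then $\{x_k\}$ is bounded.

*Proof* Condition (A) survives a change of base point, after a shift of $\kappa$, so assume $o\in U^*$. Choose $R>2$ with
$$1600\int_0^\infty t\,\kappa(R-2+t)\,dt\le1/30,$$
and put $Q=U^*\cap B(o,R)$.

By compactness there is $\varepsilon>0$ such that every point of $S=\{f\le f^*+\varepsilon\}$ in $B(o,R)$ is within distance 1 of $Q$. Following a segment from $o$, we obtain
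$$d(p,Q)\le(r(p)-R)_++1,\qquad p\in S.\tag{12}$$
For large $k$ we have $x_k\in S$. Fix such a $k$, put $y=x_{k+1}$, and fix a segment from $x_k$ to $y$.

*Claim.* If $p$ is on this segment, $L=d(p,Q)>1$ and $\ell=d(p,y)\le0.9L$, then $d^2(y,Q)\le L^2-\ell^2/2$.

Let $a\in Q$ be nearest to $p$. Consider any geodesic $\tau:[0,1]\to M$ from $a$, of speed at most $2L$, such that
$$r(\tau(s))\ge R-2+sL/20,\qquad0\le s\le1.\tag{13}$$
Put $q(s)=4L^2\kappa(R-2+sL/20)$, so that $\int_0^1sq(s)\,ds\le1/30$. If $Y$ is a Jacobi field along $\tau$ with $Y(0)=0$, then $j=\|Y\|$ satisfies $j''\ge-qj$ in the sense of distributions. With $m=\sup j(s)/s$, it follows that
$$sj'(s)-j(s)\ge-m\int_0^st^2q(t)\,dt.$$
Dividing by $s^2$ and integrating up to 1 gives $j(s)/s\le j(1)+m/30$. Therefore
$$j(s)\le\tfrac{30}{29}\,s\,j(1),\qquad j'(1)\ge\tfrac12j(1).\tag{14}$$
In particular, $\exp_a$ is nonsingular at $\tau'(0)$.

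Let $\sigma:[0,\ell]\to M$ be the part of our segment from $p$ to $y$, with unit speed. Choose $v(0)$ of norm $L$ with $\exp_av(0)=p$. By (12),
$$r(\exp_a(sv(0)))\ge r(p)-(1-s)L\ge R-1+sL.$$
Lift $\sigma$ to a curve $v(t)$ with $\exp_av(t)=\sigma(t)$, for as long as $\tau_t(s)=\exp_a(sv(t))$ satisfies (13). The Gauss lemma gives $\|v(t)\|\le L+t\le2L$.

Applying (14) to $Y=\partial_t\tau_t$, for which $j(1)=1$, we get $\|v'(t)\|\le30/29$ and
$$r(\tau_t(s))\ge R-1+sL-\tfrac{30}{29}st\ge R-1+sL/20.$$
This improves (13) by a fixed margin, so the lift exists on all of $[0,\ell]$.

The energy $e(t)=\|v(t)\|^2/2$ satisfies $e'=\langle\tau_t'(1),\sigma'(t)\rangle$ and $e''=\langle Y'(1),Y(1)\rangle\ge1/2$. The geodesic $\tau_\ell$ lies in $C_{k+1}$, and $y$ is a point of $C_{k+1}$ nearest to $x_k$. So (3) gives $e'(\ell)\le0$. Hence $e(0)\ge e(\ell)+\ell^2/4$. Since $d(y,Q)\le\|v(\ell)\|$, the claim follows.

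Suppose now that $L_0:=d(y,Q)>\max\{2,d(x_k,Q)\}$. Then $\ell_k<L_0$ by (6). For $0\le t\le\ell_k$, let $g(t)$ be the distance to $Q$ from the point of the segment at distance $t$ from $y$. If $t\le0.9g(t)$, then $g(t)\ge L_0/1.9>1$, and the claim gives
$$g(t)^2\ge L_0^2+t^2/2>3t^2/2.$$
In particular $t<0.9g(t)$. The set where $t\le0.9g(t)$ is thus open and closed in $[0,\ell_k]$, and contains 0. Taking $t=\ell_k$ gives $d(x_k,Q)\ge L_0$, a contradiction.

So $d(x_{k+1},Q)\le\max\{2,d(x_k,Q)\}$ for all large $k$. As $Q$ is compact, the sequence is bounded. ∎

**Lemma 5.4** If (B) holds and $U^*\ne\emptyset$, then $\{x_k\}$ is bounded.

*Proof* Take $z\in U^*$, put $\alpha=1/(n-1)$, and suppose that the sequence is unbounded. For large $i$, let $p_i$ be the first iterate with $s_i:=d(z,p_i)\ge4^i$. By (6), $s_i<2\cdot4^i$. Hence $d(p_i,p_j)>s_i$ for $j>i$. By (B), the ball $B(p_i,s_i/12)$ is admissible for large $i$.

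Let $\gamma_j$ be a unit speed segment from $z$ to $p_j$. It lies in $\{f\le f(p_j)\}$. If $j>i$ and $A_nd(p_i,\gamma_j(s_i))\le s_i/12$, then Theorem 3.1, applied to the chain from $p_i$ to $p_j$ and the point $\gamma_j(s_i)$, gives $d(p_i,p_j)\le s_i/12$. This is false, so
$$d(\gamma_i(s_i),\gamma_j(s_i))>s_i/(12A_n),\qquad j>i.$$

By Lemma 2.1 there is $c>0$ such that $\|\gamma_i'(0)-\gamma_j'(0)\|>2c\,i^{-\alpha}$ for all large $i$ and all $j>i$. The caps with centers $\gamma_i'(0)$ and radii $c\,i^{-\alpha}$ in the unit sphere of $T_zM$ are therefore disjoint. Their volumes are comparable to $i^{-\alpha(n-1)}=1/i$, so their total volume is infinite. This is a contradiction. ∎

**Theorem 5.1** Let $M$ be a complete Riemannian manifold of dimension $n\ge2$ and let $f:M\to\mathbb R$ be convex. Let $\{x_k\}$ satisfy (2), with $\sum1/\lambda_k=\infty$. Then $f(x_k)\to f^*$.

If, in addition, $U^*\ne\emptyset$ and $M$ satisfies (A) or (B), then $\sum d(x_k,x_{k+1})<\infty$ and $\{x_k\}$ converges to a point $x_*\in U^*$.

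If $U^*\ne\emptyset$ and $K\ge0$, then for every $k$,
$$d(x_k,x_*)\le\sum_{j\ge k}d(x_j,x_{j+1})\le A_n\,d(x_k,U^*).$$

*Proof* The first assertion is Lemma 5.1. The second follows from Lemmas 5.2–5.4, since bounded sequences in $M$ have cluster points. If $K\ge0$, then (B) holds and every ball is admissible. Theorem 3.1, with $z$ a point of $U^*$ nearest to $x_k$, gives the last assertion. ∎

## 6. SHARPNESS OF THE CURVATURE CONDITIONS

In this section we construct a sequence that escapes to infinity although minimizers exist.

**Theorem 6.1** Let $n\ge2$ and $\alpha>1$. There are a complete $n$-dimensional manifold $M$ and a constant $C$ with
$$-\frac\alpha{r^2\log r}\le K\le\frac C{r^2}\quad\text{outside a compact set},$$
a convex function $f:M\to\mathbb R$ with $U^*\ne\emptyset$, a point $x_0$ and parameters $\lambda_k\in(0,1]$, such that each problem (2) has a unique solution and $r(x_k)\to\infty$.

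*Proof* We first treat $n=2$. The iterates will advance along a geodesic $\Gamma$ which meets a sequence of other geodesics at right angles.

*Step 1. Coordinates near a line.* Put $\varepsilon=1/100$. Let $b:\mathbb R\to[0,1]$ be smooth and not identically zero, with $|b'|\le1$. Assume that it vanishes on $(-\infty,0]$ and near the integers, and is 1-periodic on $[0,\infty)$. For a large $R_0$, set
$$\beta(\sigma)=\varepsilon^2b(\sigma/\varepsilon),\qquad R(\sigma)=R_0\exp\int_0^\sigma\sin\beta,\qquad s(\sigma)=\int_0^\sigma R.$$
Put $\sigma_k=k\varepsilon$ and $R_k=R(\sigma_k)$. Note that $\log R$ grows linearly as $\sigma\to\infty$.

The map
$$\Phi(t,\sigma)=\big(s+(t-R)\sin\beta,\ (t-R)\cos\beta\big)$$
pulls the Euclidean metric back to $dt^2+E^2d\sigma^2$, where $E=R\cos\beta+(t-R)\beta'$. For $0\le t\le R$ we have $0.98R\le E\le1.01R$. The curve $\Gamma=\{t=R(\sigma)\}$ is mapped onto the horizontal axis.

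At height $\eta$, the first coordinate of $\Phi$ is $s+\eta\tan\beta$, which increases with $\sigma$ as long as $|\eta|\le R$. So $(t,\sigma)$ are coordinates on the strip $|\eta|<2$. They are also coordinates on the disc of radius $R_k/4$ about $(s(\sigma_k),0)$, with $|\sigma-\sigma_k|<1$ and $|t-R|<R/2$ there.

*Step 2. The surface.* Fix $1<\gamma<\alpha$. Let $g$ be smooth and convex, with $g=1$ on $(-\infty,1]$ and $g(t)=t(\log t)^\gamma$ for large $t$. Then $\omega=g''/g$ is asymptotic to $\gamma/(t^2\log t)$. Put $c(\sigma)=2R/g(R/2)$. For large $R_0$ we have $c\le1$. Moreover $c=O(\sigma^{-\gamma})$, so $\int_0^\infty c<\infty$.

Let $\phi$ be smooth and concave, with $\phi(y)=y$ for $y\le2/3$ and $\phi(y)=1$ for $y\ge3/2$. On $P_+=\{t\le R(\sigma)\}$ define
$$G=E\,\phi(cg/E)\quad(0\le t\le R),\qquad G=c\quad(t\le0).$$
Then $G=cg$ wherever $cg\le R/2$, and $G=E$ for $t\ge R/2$. In particular, $G$ is smooth and positive. With $y=cg/E$,
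$$G_{tt}=\phi'(y)\,cg''+E\,\phi''(y)\,y_t^2.$$
We have $y\phi'(y)\le\phi(y)$. Where $\phi''(y)\ne0$, we have $t\le R/2$, $G\ge2E/3$ and $|y_t|\le(cg'(R/2)+2\varepsilon)/E\le C/R$. Hence
$$-C\,G/t^2\le G_{tt}\le\omega(t)G\quad(t\ge1),\qquad G_t=0\quad(t\le1).\tag{15}$$

Now replace $G$ by $\chi G+(1-\chi)R_0$, where $\chi(\sigma)\in[0,1]$ is smooth, equal to 0 for $\sigma\le-1$ and to 1 for $\sigma\ge0$. This preserves (15) and the equality $G=E$ for $t\ge R/2$. Give $P_+$ the metric $dt^2+G^2d\sigma^2$, whose curvature is $-G_{tt}/G$.

Introduce the coordinate $\theta=\int_\sigma^\infty c\in(0,\infty)$. For bounded $t$ and small $\theta$, the metric is $dt^2+g(t)^2d\theta^2$. So $P_+$, its reflection under $\theta\mapsto-\theta$ and the line $\theta=0$ form a smooth surface $P$. Its boundary consists of $\Gamma$ and its reflection, which are geodesics with flat collars. Attach a Euclidean half-plane along each of them by means of $\Phi$, and call the result $M$.

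The set $P$ is closed in the $(t,\theta)$-plane, the function $t$ is 1-Lipschitz on it, and for bounded $t$ its metric is uniformly equivalent to $dt^2+d\theta^2$. So $P$ is complete. The heights in the attached half-planes and the orthogonal retraction $M\to P$ are 1-Lipschitz, so $M$ is complete too.

Let $o$ be the point $t=\theta=0$. The curvature vanishes outside the part of $P$ where $t\ge1$ and $|\theta|\le\int_{-1}^\infty c$. On that part $r\le t+C$. Since $\gamma<\alpha$, (15) gives the required curvature bounds.

Let $x_k\in\Gamma$ be the point $(t,\sigma)=(R_k,\sigma_k)$. Then $r(x_k)\ge R_k\to\infty$.

*Step 3. Convex functions.* Consider three flat half-planes in $M$:

- the half-plane $\Pi$ attached along $\Gamma$;
- the subset $\{t\le0\}$ of $P$;
- the subset $\{\sigma\le-1\}$ of $P_+$, together with the adjacent quadrant of $\Pi$.

The height function of each, extended by zero, is convex on $M$, because along geodesics it is piecewise affine with convex corners. Let $w$ be the maximum of the three, and let $W=\{w<1\}$.

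On $W\cap(P_+\cup\Pi)$ we have the coordinates $(t,\sigma)$, with $G=E$ in $\Pi$. For $k\ge1$, let $W_k$ be the part of this set where $\sigma<\sigma_{k+1}$. It has compact closure in the chart.

Put $m=G_t/G$, $\bar m=\sup_{W_k}|m|$ and $\mu=3\bar m+1$. For $\Lambda>0$ define
$$\psi_\pm(t)=e^{\pm\mu(t-R_k)}-1,\qquad F_\pm=\exp\big(\Lambda(\sigma_k-\sigma)+\psi_\pm(t)\big),\qquad F=\max\{F_+,F_-\}.$$
In the coordinates $(t,\sigma)$, uniformly on $W_k$ as $\Lambda\to\infty$,
$$\frac{\operatorname{Hess}F_\pm}{F_\pm}=\begin{pmatrix}\psi_\pm''+(\psi_\pm')^2&\Lambda(m-\psi_\pm')\\ \Lambda(m-\psi_\pm')&\Lambda^2+O(\Lambda)\end{pmatrix}.$$
The determinant is $\Lambda^2(\psi_\pm''+2m\psi_\pm'-m^2)+O(\Lambda)$. Where $F=F_\pm$, the coefficient of $\Lambda^2$ is at least $\mu^2-2\bar m\mu-\bar m^2\ge1$. So, for large $\Lambda$, the function $F$ is locally convex on $W_k$, and $F<1$ where $\sigma\ge\sigma_k+\varepsilon/2$. Fix such a $\Lambda$.

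The function $h_k=(F-1)_+$, extended by zero to $W$, is locally convex and bounded. Take $N>\sup h_k$ and set
$$f_k=\max\{h_k,N(2w-1)\}\ \text{ on }W,\qquad f_k=N(2w-1)\ \text{ outside }W.$$
Near $\partial W$ this equals $N(2w-1)$. Thus $f_k$ is convex, locally Lipschitz and nonnegative on $M$. It vanishes at $o$ and at $x_j$ for all $j\ge k$.

*Step 4. One proximal step.* By Step 1, $B(x_k,R_k/4)$ is a Euclidean disc. Use Cartesian coordinates $(\xi,\eta)$ centered at $x_k$, so that $x_{k-1}=(-\ell,0)$ with $0<\ell\le\varepsilon R_k$. Since $\beta(\sigma_k)=0$, the line $\sigma=\sigma_k$ is $\xi=0$.

Every point of $B(x_{k-1},\ell)$ other than $x_k$ has $\sigma<\sigma_k$. At such a point either $w\ge1$ or $F>1$, so $f_k>0$ there.

On a fixed neighborhood of $x_k$ we have $\beta=0$, and hence $\xi=R_k(\sigma-\sigma_k)$ and $\eta=t-R_k$. There, for every $\tau>0$,
$$f_k+\tau\rho_{x_{k-1}}-\tau\ell^2/2\ge(\mu|\eta|-\Lambda\xi/R_k)_++\tau\ell\xi.$$
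If $\tau\ell<\Lambda/R_k$, the right side is positively homogeneous and positive away from the origin. For small $\tau$, the left side is also positive on the rest of $B(x_{k-1},\ell)$, by compactness. Outside that ball it is positive, and it grows at least quadratically at infinity. So there are $\tau_k,c_k>0$ with
$$f_k(x)+\tau_k\rho_{x_{k-1}}(x)\ge\tau_k\rho_{x_{k-1}}(x_k)+c_k\,d(x,x_k),\qquad x\in M.\tag{16}$$

*Step 5. The objective.* By convexity and the local Lipschitz property, there are $L_{jk}$ with $f_j\ge f_j(x_k)-L_{jk}\,d(\cdot,x_k)$ on $M$. Choose $a_j>0$ successively, so small that
$$a_j\tau_j\le1,\qquad a_jf_j\le2^{-j}\text{ on }B(o,j),\qquad a_jL_{jk}\le2^{-j}a_kc_k\ \ (1\le k<j).$$
Then $f=\sum_{j\ge1}a_jf_j$ is finite, convex and nonnegative, and $f(o)=0$. Put $\lambda_{k-1}=a_k\tau_k$.

The terms with $j<k$ are minimized at $x_k$. By (16) and the choice of the $a_j$ with $j>k$,
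$$(f+\lambda_{k-1}\rho_{x_{k-1}})(x)\ge(f+\lambda_{k-1}\rho_{x_{k-1}})(x_k)+\tfrac12a_kc_k\,d(x,x_k).$$
So $x_k$ is the unique proximal point of $x_{k-1}$, which completes the case $n=2$.

For $n>2$, take the product with a flat torus and let $f$ be independent of the torus variable. Sectional curvatures are multiplied by factors in $[0,1]$, and $r$ changes by a bounded amount. The curvature bounds persist because $\gamma<\alpha$. ∎

## 7. FINAL REMARKS

Theorem 5.1 shows that the convergence theorem of [6] holds, in particular, whenever the curvature is nonpositive outside a compact set or nonnegative outside a compact set. No uniqueness of geodesics or of proximal points is required. Theorem 6.1 shows that the curvature hypothesis cannot simply be removed, even when $|K|=O(r^{-2})$.

Condition (B) is optimal in its order for every $n\ge2$, and in its constant for $n=2$. For $n\ge3$, our results place the critical constant between $1/(n-1)$ and $1$, and we have not determined it. Condition (A) covers $K\le Cr^{-2-\varepsilon}$ at infinity for all $C,\varepsilon>0$, and Theorem 6.1 excludes $\varepsilon=0$ with arbitrary $C$. We do not know whether $K\le c/r^2$ at infinity suffices for small $c$. Finally, the constant $A_n$ given by the proof is very large, and we have made no attempt to optimize it.
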